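\documentclass[preprint,10pt,authoryear]{elsarticle}

\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\let\ALP\mathbf
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Na}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{An Arithmetic Topology of Information for Static Teams with Shared Sources and Nested or Transversal Linear Measurements}
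\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study static teams in which each decision maker observes some of finitely many sources, together with an exact linear measurement of a random vector. The prior has a density with respect to a product measure, and the action spaces are compact. Any two decision makers are assumed to have either nested information or linearly independent measurements. In such teams the optimal cost can jump even when the information of every coalition converges in Hellwig's topology of information. We say that the measurement matrices converge arithmetically if they converge and eventually satisfy each integer polynomial equation that their limit satisfies. We show that under arithmetic convergence, every limit of strategic measures is a mixture of strategic measures of the limiting team. This gives a maximum theorem for bounded costs that are continuous in the actions. It also gives optimal strategies without convexity, in particular for any three decision makers with arbitrary linear observations of a state that has a density. For Gaussian teams with scalar measurements in a normal form, arithmetic convergence is also necessary for the maximum theorem. For instance, if $(u_1,u_2)$ is standard Gaussian and four decision makers observe $u_1$, $u_2$, $u_1+u_2$ and $u_1+tu_2$, then the optimal cost is continuous at $t$ for all such costs if and only if $t$ is transcendental.
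\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider a random vector $u\in\R^d$ with a density, and $N$ decision makers who share a cost function $c(u,a_1,\dots,a_N)$. Decision maker $i$ sees a linear measurement $L_iu$ and picks an action $a_i$ from a compact metric space. Let $J^\star(L)$ be the infimum of the expected cost. We ask in what sense matrices $L^n$ have to approach $L$ in order that $J^\star(L^n)$ approach $J^\star(L)$, and whether the infimum is attained.

Both questions lead to a weak-* limit of joint measures of the state and the actions. Before the limit, each action is conditionally independent of everything else given the observation on which it is based. In the limit this may fail, and the limiting measure need not come from any strategies. \citet{hellwig} introduced the topology of information to prevent this for one decision maker, and \citet{bg} proved that it preserves conditional independence. They extended the argument to several decision makers whose observations have a suitable density with respect to the product of their marginals, and they proposed the topology as a basis for more general existence and continuity theorems.

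No such density exists when the measurements are linearly dependent, for example when there are more measurements than state coordinates. The difficulty is then more than technical. As Example \ref{exm:jump} will show, the optimal cost can jump along a sequence of Gaussian teams in which the information of every coalition converges in Hellwig's sense.

This paper identifies a topology that does give continuity. Besides their measurements, we allow the decision makers to observe overlapping sets of further random variables, called sources. We assume that any two of them have either nested information or linearly independent measurements, and we call such structures \emph{admissible}. We say that $L^n\to L$ \emph{arithmetically} if $L^n\to L$ and every integer polynomial in the entries that vanishes at $L$ vanishes at $L^n$ for all large $n$. Our results are the following.
\begin{enumerate}
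\item[(i)] For admissible structures and absolutely continuous priors, every weak-* limit along an arithmetically convergent sequence can be implemented in the limiting team with common randomness (Theorem \ref{thm:main}). Conditional independence may be lost, but only in a way that is of no use to a team.
\item[(ii)] Under the same assumptions, optimal strategies exist. For bounded costs that are continuous in the actions, the optimal cost is continuous under arithmetic convergence (Theorem \ref{thm:max}).
\item[(iii)] For Gaussian teams with scalar measurements in a normal form, the arithmetic topology is the coarsest topology in which all optimal costs are continuous (Theorem \ref{thm:coarsest}).
\end{enumerate}

The proof of (i) runs as follows. Oscillations of different strategies can be correlated only through polynomial orbits on nilmanifolds. We replace these rapidly oscillating orbits by fixed ones with a random starting point. This requires solving equations in a nilpotent Lie group. Their solvability is a first-order property of the matrices, which is why arithmetic enters. Finally, the solutions must be chosen so that each decision maker uses only the sources that she observes.

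\subsection{Previous Work}

Continuity of optimal decisions in the underlying distribution was studied by \citet{jordan} and \citet{hellwig}. \citet{bbbe} showed that Hellwig's topology agrees with the other standard topologies for a single filtration. For teams, \citet{hy} proved continuity of the value in total variation, and upper semicontinuity under weak and setwise convergence. Total variation is of little help here, since moving one of several linearly dependent measurements typically makes the joint laws of the observations mutually singular.

Existence of optimal team strategies is classical under convexity \citep{radner}. Without convexity, the general theorems of \citet{gybl} and \citet{yuksel} rest on an absolute continuity condition of the kind used by \citet{mw}. \citet{ys} showed that the set of strategic measures need not be closed.

Resonances between oscillating functions of different variables appear in \citet{jmr} and \citet{cltt}. The closest precedent that we know for an arithmetic discontinuity is the theorem of \citet{eo} on interference channels with rational gains. Our use of monomials in Theorem \ref{thm:coarsest} resembles the real interference alignment of \citet{mot}.

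Our main external tools are the inverse theorem of \citet{gtz}, the equidistribution theorem of \citet{gt}, and the Aldous--Hoover theorem. Lemmas \ref{lem:reg} and \ref{lem:gvn} and the first step of Lemma \ref{lem:straight} are continuous versions of familiar arguments from \citet{gowers}, \citet{gtlin}, \citet{gt} and \citet{ttv}. A continuous inverse theorem is also stated in the preprint \emph{Spherical point configurations in sets of positive density} (arXiv:2612.46769, Theorem 7.2). We prove the versions that we need.

\subsection{Outline of the Paper}

Section \ref{sec:prelim} sets up the model and recalls the results that we quote. Section \ref{sec:arith} motivates and defines the arithmetic topology. Section \ref{sec:main} contains the main theorem, and Section \ref{sec:max} derives existence and continuity from it. Section \ref{sec:relation} compares the arithmetic topology with other topologies and states what remains open. Section \ref{sec:conclusion} concludes. The four auxiliary lemmas are proved in the appendices.

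\subsection{Notation}

For a Polish space $\ALP X$, we write $\wp(\ALP X)$ for its Borel probability measures with the weak-* topology. We put $[K]=\{1,\dots,K\}$ and $\T=\R/\Z$, and $\|\cdot\|_\T$ is the distance to the nearest integer. For a tuple $z$ and a set $S$ of indices, $z_S=(z_j)_{j\in S}$. The Gowers norms of a bounded, compactly supported Borel function $f:\R^k\to\R$ are given by
\[
\|f\|_{U^s}^{2^s}=\int \prod_{e\in\{0,1\}^s} f(y+e_1w_1+\dots+e_sw_s)\,dy\,dw_1\cdots dw_s,\qquad s\ge2 .
\]
For a finitely supported function $f$ on $\Z^k$, we write $\Sigma_s(f)$ for the same expression with sums in place of integrals.

\section{Preliminaries}\label{sec:prelim}

\subsection{Static Teams}

Let $(\ALP Z_j,\lambda_j)$, $j\in[m]$, be Polish probability spaces, where $m\ge0$, and let $\lambda_0$ be the standard Gaussian measure on $\R^d$. The state is $x=(z_1,\dots,z_m,u)$. It lies in $\ALP X=\ALP Z_1\times\dots\times\ALP Z_m\times\R^d$, and the $z_j$ are the \emph{sources}. Unless we say otherwise, the prior $\mu\in\wp(\ALP X)$ is absolutely continuous with respect to $\lambda=\lambda_1\otimes\dots\otimes\lambda_m\otimes\lambda_0$.

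Decision maker $i\in[N]$ observes $(z_{S_i},L_iu)$, where $S_i\subset[m]$ and $L_i:\R^d\to\R^{d_i}$ is linear and onto, with $d_i\ge0$. Let $V_i$ be the row space of $L_i$. We write $j\preceq i$ if $S_j\subset S_i$ and $V_j\subset V_i$.

\begin{definition}
The information structure $(S,L)$ is \emph{admissible} if any two distinct decision makers $i,j$ are either nested, meaning that $i\preceq j$ or $j\preceq i$, or transversal, meaning that $V_i\cap V_j=\{0\}$.{\hfill$\Box$}
\end{definition}

Transversal decision makers may share any sources, and three or more measurements may be linearly dependent.

The action space $\ALP A_i$ is a compact metric space, and $\ALP A=\prod_i\ALP A_i$. A \emph{profile} $\gamma$ consists of Borel maps $\gamma_i$, with $a_i=\gamma_i(z_{S_i},L_iu)$. Its \emph{strategic measure} $\nu(\gamma,L)\in\wp(\ALP X\times\ALP A)$ is the law of $(x,a)$. Given a cost $c$, we put $J^\star(L)=\inf_\gamma\int c\,d\nu(\gamma,L)$.

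\begin{definition}
A measure on $\ALP X\times\ALP A$ is a \emph{mixture} for $(S,L)$ if it is the law of $(x,a)$, where $x$ has law $\mu$ and $a_i=\gamma_i(z_{S_i},L_iu,\xi)$, for Borel maps $\gamma_i$ and a Polish-valued random variable $\xi$ independent of $x$.{\hfill$\Box$}
\end{definition}

The measures on $\ALP X\times\ALP A$ with a given first marginal form a compact set. We use the following standard property of Young measures \citep{balder}.

\begin{lemma}\label{lem:young}
Let $\nu_n\to\nu$ in $\wp(\ALP X\times\ALP A)$, where all the measures have the same first marginal. If $c:\ALP X\times\ALP A\to[0,\infty]$ is Borel and lower semicontinuous in $a$, then $\int c\,d\nu\le\liminf\int c\,d\nu_n$. If $c$ is real-valued, Borel, continuous in $a$, and dominated by an integrable function of $x$, then $\int c\,d\nu_n\to\int c\,d\nu$.
\end{lemma}

\subsection{Nilmanifolds}\label{subsec:nil}

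A \emph{nilpotent group} will mean a connected, simply connected nilpotent Lie group $G$. We recall some facts from \citet{cg} and \citet[Chapter II]{rag}. The exponential map $\fg\to G$ is a diffeomorphism. The connected Lie subgroups, which we call \emph{connected subgroups}, are the exponentials of the subalgebras. They are closed, and their intersections and homomorphic images are again connected subgroups.

A \emph{lattice} is a discrete cocompact subgroup $\Gamma$, and $G/\Gamma$ is then a \emph{nilmanifold}. A discrete subgroup is a lattice if and only if its logarithms span $\fg$. The rational span of $\log\Gamma$ is a rational form of $\fg$. A connected subgroup $H$ is \emph{rational} if its Lie algebra is a rational subspace, or equivalently if $H\cap\Gamma$ is a lattice in $H$. There are countably many rational subgroups. For each of them, $\sigma_H$ denotes the $H$-invariant probability measure on $H\Gamma/\Gamma$. A \emph{character} of $H$ is a nonzero continuous homomorphism $\eta:H\to\R$ with $\eta(H\cap\Gamma)\subset\Z$. There are countably many characters, and their kernels are rational.

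Let $\fg=\fg_0=\fg_1\supset\fg_2\supset\cdots$ be the lower central series. Its terms are rational. We denote by $\Pol(k,G)$ the set of maps
\[
g(y)=\exp\Big(\sum_\beta y^\beta X_\beta\Big),\qquad y\in\R^k,\quad X_\beta\in\fg_{|\beta|},
\]
and by $\Pol_0(k,G)$ the set of those with $g(0)=\id$. Both are nilpotent groups under pointwise multiplication. Affine substitutions preserve the form of these maps.

For $g\in\Pol(1,G)$, put $\partial g(t)=g(t+1)g(t)^{-1}$. Then $\partial^jg$ takes values in $G_j=\exp\fg_j$. Indeed, let $\fp_j=\bigoplus_b t^b\fg_{b+j}$. The shift acts trivially on $\fp_j/\fp_{j+1}$, so $\partial$ maps $\exp\fp_j$ into $\exp\fp_{j+1}$. In particular, if $g$ takes values in a rational subgroup $H$, then its restriction to $\Z$ is a polynomial sequence for the filtration $(H\cap G_j)$, in the sense of \citet{gt}.

The next theorem is Conjecture 1.2 and Theorem 1.3 of \citet{gtz}, with the finitely many nilmanifolds there replaced by their product. Another proof is given by \citet{lss}.

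\begin{theorem}[Green, Tao and Ziegler]\label{thm:gtz}
For $s\ge2$ and $\delta>0$, there are a nilmanifold $G/\Gamma$, a compact set $\mathcal F\subset C(G/\Gamma,[-1,1])$ and $\kappa>0$ with the following property. If $f:\Z\to[-1,1]$ is supported in $[K]$ and $\Sigma_s(f)\ge\delta K^{s+1}$, then $\sum_p f(p)F(a^pb\Gamma)\ge\kappa K$ for some $F\in\mathcal F$ and $a,b\in G$.
\end{theorem}

The following is Theorem 1.16 of \citet{gt}, for a fixed Mal'cev basis and a fixed test function.

\begin{theorem}[Green and Tao]\label{thm:gt}
Let $H$ be rational, $F\in C(G/\Gamma)$ and $\delta>0$. There are a finite set of characters of $H$ and a constant $C$ with the following property. If $h\in\Pol(1,G)$ takes values in $H$ and
$|K^{-1}\sum_{p\in[K]}F(h(p)\Gamma)-\int F\,d\sigma_H|>\delta$,
then some $\eta$ in that set satisfies $\|\eta(h(p))-\eta(h(p-1))\|_\T\le C/K$ for all $p\in[K]$.
\end{theorem}

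\subsection{Exchangeable Arrays}

A random array with $m$ indices is \emph{separately exchangeable} if its law is unchanged when each index is permuted separately.

\begin{lemma}\label{lem:ah}
Let $z_j^p$, for $j\in[m]$ and $p\ge1$, be independent with laws $\lambda_j$, and put $z^\alpha=(z_j^{\alpha_j})_j$. Let $(z^\alpha,W_{1,\alpha},\dots,W_{N,\alpha})_{\alpha\in\Na^m}$ be a separately exchangeable array with Polish values, in which $W_{i,\alpha}$ depends on $\alpha$ only through $\alpha_{S_i}$. Then each entry has the law of $(z,F_1(z_{S_1},\xi),\dots,F_N(z_{S_N},\xi))$, for some Borel maps $F_i$ and some $\xi$ independent of $z$.
\end{lemma}
\begin{proof}
By the Aldous--Hoover theorem \citep[Chapter 7]{kall}, we may take the entry at $\alpha$ to be a fixed Borel function of $(\xi_{T,\alpha_T})_{T\subset[m]}$, where these variables are independent and uniform. Fix $\alpha$ and drop it from the notation. If $\alpha'$ agrees with $\alpha$ exactly on $S_i$, then the two values of $W_i$ are equal. They are also conditionally independent given $(\xi_T)_{T\subset S_i}$. Hence $W_i$ is a function of $(\xi_T)_{T\subset S_i}$. In the same way, $z_j$ is a function of $(\xi_\emptyset,\xi_{\{j\}})$.

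By the law of large numbers, the conditional law of $z_j$ given $\xi_\emptyset$ is $\lambda_j$. We can therefore draw $z$ and $\xi_\emptyset$ independently, and then generate each $\xi_{\{j\}}$ from $(\xi_\emptyset,z_j)$ and a new uniform variable. Let $\xi$ consist of the new variables and the $\xi_T$ with $|T|\ne1$.
\end{proof}

\section{The Arithmetic Topology}\label{sec:arith}

\subsection{Motivation}

The next example shows two ways in which conditional independence can be lost. Only the second one affects the optimal cost.

\begin{example}\label{exm:jump}
Let $(u_1,u_2)$ be standard Gaussian. Four decision makers with actions in $\T$ observe
\begin{equation}\label{eq:four}
u_1,\qquad u_2,\qquad u_1+u_2,\qquad u_1+tu_2 .
\end{equation}
Suppose that the first three play $n$ times their observations. In the limit, $(a_1,a_2)$ is uniform on $\T^2$ and independent of $u$, and $a_3=a_1+a_2$. The actions are no longer conditionally independent, but common randomness reproduces them.

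Now consider the cost
\[
c(u,a)=\|a_3-a_1-a_2\|_\T+\|a_4-a_1-2a_2-u_2\|_\T .
\]
For $t\ne2$, the cost is zero if everybody plays $1/(t-2)$ times her observation. As $t\to2$, the strategic measures converge. In the limit, $(a_1,a_2)$ is again uniform and independent of $u$, with $a_3=a_1+a_2$ and $a_4=a_1+2a_2+u_2$. The fourth decision maker now appears to know $u_2$. We will see that common randomness cannot reproduce this measure, and that the optimal cost at $t=2$ is positive.{\hfill$\Box$}
\end{example}

In the second half of the example, the limit satisfies the equation $t-2=0$ and the approximating teams do not. This turns out to be the only obstruction.

\subsection{The Arithmetic Topology on Measurement Matrices}

\begin{definition}
The \emph{arithmetic topology} on $\R^k$ is generated by the Euclidean open sets and the zero sets of polynomials with integer coefficients. A tuple of matrices is identified with the vector of its entries.{\hfill$\Box$}
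\end{definition}

This topology has a countable base, and its convergent sequences are those described in the introduction. In real algebraic geometry it is known as the constructible topology over $\mathbb Q$.

\begin{lemma}\label{lem:tarski}
Let $L^n\to L$ arithmetically. Every first-order statement about the entries of $L$, in the language of ordered fields with rational constants, that is true of $L$ is true of $L^n$ for all large $n$. In particular, if $(S,L)$ is admissible, then for large $n$ so is $(S,L^n)$, with the same nested and transversal pairs.
\end{lemma}
\begin{proof}
Every integer polynomial has the same sign at $L^n$ as at $L$ for large $n$. By the Tarski--Seidenberg theorem \citep{bcr}, a first-order statement is equivalent to a Boolean combination of finitely many such sign conditions.
\end{proof}

\section{Limits of Strategic Measures in the Arithmetic Topology}\label{sec:main}

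\subsection{Auxiliary Results}

The first lemma splits a function into a structured part and a remainder with small Gowers norms.

\begin{lemma}\label{lem:reg}
For $k\ge1$ and $l\ge2$, there are a nilmanifold $G/\Gamma$ and a finite set $\mathcal F\subset C(G/\Gamma,[-1,1])$ with the following property. For every Borel $f:\R^k\to[-1,1]$, there are $g\in\Pol_0(k,G)$ and $F\in\mathcal F$ such that
\[
\big\|\big(f-F(g(\cdot)\Gamma)\big)1_{[-l,l]^k}\big\|_{U^s}<1/l\qquad\text{for }2\le s\le l .
\]
If $f$ is jointly Borel in its argument and a parameter, then $g$ can be chosen to be Borel in the parameter.
\end{lemma}
\begin{proof}
See \ref{app:reg}.
\end{proof}

The second lemma says that transversal decision makers cannot detect the remainder.

\begin{lemma}\label{lem:gvn}
Let $T^n\to T$ and $T_j^n\to T_j$, $j\in[r]$, be linear maps on $\R^d$. Assume that $T:\R^d\to\R^k$ and all the maps $(T,T_j)$ are onto. Let $\psi\in C_c(\R^d)$, $F\in C(G/\Gamma)$ and $\delta>0$. Then there are $s\ge2$, $\kappa>0$ and $n_0$ such that
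\[
\Big|\int\psi(u)\,F(g(u)\Gamma)\,f(T^nu)\prod_{j\in[r]}f_j(T_j^nu)\,du\Big|\le\delta
\]
whenever $n\ge n_0$, $g\in\Pol(d,G)$, $|f_j|\le1$, and $f$ has compact support, with $|f|\le2$ and $\|f\|_{U^s}\le\kappa$.
\end{lemma}
\begin{proof}
See \ref{app:gvn}.
\end{proof}

The third lemma removes the oscillation from the structured parts. It uses arithmetic convergence and needs no transversality.

\begin{lemma}\label{lem:straight}
Let $G/\Gamma=\prod_pG_p/\Gamma_p$ be a finite product of nilmanifolds. Let $T_p^n:\R^d\to\R^{k_p}$ be linear maps with $(T_p^n)_p\to(T_p)_p$ arithmetically, and let $g_p^n\in\Pol_0(k_p,G_p)$. Suppose that, under $\lambda_0$, the pair $\big(u,(g_p^n(T_p^nu)\Gamma_p)_p\big)$ converges in law to $(u,Y)$. For $\pi\in\prod_p\Pol_0(k_p,G_p)$, write $\pi[u]=(\pi_p(T_pu))_p$. Then the following hold.
\begin{enumerate}
\item There are $\pi$ and a rational subgroup $H$ such that the conditional law of $Y$ given $u$ is $\pi[u]\sigma_H$.
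\item The law of $(u,Y)$ determines $H$. The set of $\pi'$ for which $\pi'[u]^{-1}Y$ is independent of $u$ is the left coset $\pi Q_H$ of the connected subgroup $Q_H=\{q: q[u]\in H\text{ for all }u\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See \ref{app:straight}.
\end{proof}

We will apply Lemma \ref{lem:straight} with the sources held fixed, so the resulting $\pi_i$ may depend on sources that decision maker $i$ does not observe. The last lemma corrects this.

In a countable product of nilpotent groups, a \emph{flat} is the preimage of a left coset of a connected subgroup under the projection to finitely many factors. The preimage of that subgroup is the \emph{direction} of the flat. We write $\one=(1,\dots,1)$ and, for $T\subset[m]$,
\[
\Omega(T)=\{\alpha\in\Z^m:\ \alpha_j\le1\text{ for }j\in T,\ \ \alpha_j\le0\text{ for }j\notin T\}.
\]

\begin{lemma}\label{lem:select}
Let $\ALP K_1,\dots,\ALP K_N$ be countable products of nilpotent groups. Let $(\theta_\alpha)_{\alpha\in\Z^m}$ be a separately exchangeable array with Polish values. For $R\in\Na$, let $\theta\mapsto C^R(\theta)\subset\prod_i\ALP K_i$ have a Borel graph. Consider the constraints
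\begin{equation}\label{eq:system}
(\pi_{i,\alpha_{S_i}})_{i\in[N]}\in C^R(\theta_\alpha),\qquad\alpha\in\Z^m,\ R\in\Na,
\end{equation}
on unknowns $\pi_{i,\beta}\in\ALP K_i$, $\beta\in\Z^{S_i}$. Assume that, almost surely,
\begin{enumerate}
\item[(a)] each $C^R(\theta_\alpha)$ is a flat with direction $Q^R(\theta_\alpha)$, where $Q^R$ is a Borel map with countably many values;
\item[(b)] every finite set of constraints in \eqref{eq:system} has a solution.
\end{enumerate}
Then there are random elements $\pi_i\in\ALP K_i$ such that $\pi_i$ is a Borel function of $(\theta_\alpha)_{\alpha\in\Omega(S_i)}$, and almost surely $(\pi_i)_i\in C^R(\theta_\one)$ for all $R$.
\end{lemma}
\begin{proof}
See \ref{app:select}.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $(S,L)$ be admissible, let $\mu\ll\lambda$, and let the action spaces be compact metric spaces. Let $L^n\to L$ arithmetically, and let $\gamma^n$ be any profiles. Then every weak-* limit point of $\nu(\gamma^n,L^n)$ is a mixture for $(S,L)$.
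\end{theorem}
\begin{proof}
It suffices to treat $\mu=\lambda$. Indeed, along a further subsequence the strategic measures under $\lambda$ converge as well. By Lemma \ref{lem:young}, the two limits differ by the density $d\mu/d\lambda$, so the same randomized profile represents both.

By Lemma \ref{lem:tarski}, we may assume that every $(S,L^n)$ has the same nested and transversal pairs as $(S,L)$. Number the decision makers so that $|S_i|+d_i$ is nondecreasing, and put
\[
D(i)=\{j\le i: j\preceq i\},\qquad E(i)=\{j<i: j\notin D(i)\}.
\]
If $j<i$ and $i\preceq j$, then also $j\preceq i$. Hence every $j\in E(i)$ is transversal to $i$. Let $b_i=a_{D(i)}$, with values in $\ALP B_i=\prod_{j\in D(i)}\ALP A_j$. Under $\gamma^n$, we have $b_i=b_i^n(z_{S_i},L_i^nu)$ for a Borel map $b_i^n$. The proof has five steps.

{\it Step 1: The structured part of a strategy.} Fix a countable dense subset $\Phi_i$ of the unit ball of $C(\ALP B_i)$. For each $\phi\in\Phi_i$ and $l\ge2$, apply Lemma \ref{lem:reg} to $\phi(b_i^n(z_{S_i},\cdot))$, and enumerate the pairs $(\phi,l)$ by $r\in\Na$. We obtain nilmanifolds $G_{ir}/\Gamma_{ir}$ that do not depend on $n$ or $z$, and maps $g_{ir}^n(z_{S_i},\cdot)\in\Pol_0(d_i,G_{ir})$. If $d_i=0$, we take the groups to be trivial. Put
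\[
Y_i^n(z_{S_i},y)=\big(g_{ir}^n(z_{S_i},y)\Gamma_{ir}\big)_r\in\ALP M_i:=\prod_rG_{ir}/\Gamma_{ir},\qquad\ALP M=\prod_i\ALP M_i .
\]
For fixed $z$, let $\theta^n(z)\in\wp(\R^d\times\ALP M\times\ALP A)$ be the law of $(u,Y,a)$, where $u$ has law $\lambda_0$, $Y_i=Y_i^n(z_{S_i},L_i^nu)$ and $a_i=\gamma_i^n(z_{S_i},L_i^nu)$. Its marginal on $(Y_i,b_i)$ depends only on $z_{S_i}$.

{\it Step 2: Conditional independence given the structured parts.} Suppose that $\theta^n(z^n)\to\theta$ for some points $z^n$. We claim that, for each $i$,
\begin{equation}\label{eq:ci}
\theta(da_i\mid u,Y,a_1,\dots,a_{i-1})=\theta(da_i\mid Y_i,a_{D(i)\setminus\{i\}}).
\end{equation}
If $d_i=0$, then $a_i$ is constant under $\theta$ and the claim is clear. Otherwise fix $\phi\in\Phi_i$. For each $l$, the function supplied by Lemma \ref{lem:reg} belongs to a finite set, so it is the same along a subsequence. Call it $F_l$, and regard it as a function of $Y_i$. Consider a test function
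\[
W=\psi(u)F(Y)\prod_{j\in E(i)}\phi_j(a_j),
\]
where $\psi\in C_c(\R^d)$, $\phi_j\in C(\ALP A_j)$, and $F$ is a continuous function of finitely many coordinates of $Y$. We apply Lemma \ref{lem:gvn} with $T^n=L_i^n$ and $T_j^n=L_j^n$, absorbing the Gaussian density into $\psi$. For large $l$, the cube $[-l,l]^{d_i}$ contains $L_i^n(\operatorname{supp}\psi)$ for all $n$, so the cutoff in Lemma \ref{lem:reg} has no effect. Letting first $n$ and then $l$ tend to infinity gives
\[
\lim_{l\to\infty}\E_\theta\big[(\phi(b_i)-F_l(Y_i))W\big]=0 .
\]
The functions $W$ span a dense subspace of the square integrable functions of $(u,Y,a_{E(i)})$, and $|F_l|\le1$. Thus $F_l(Y_i)$ converges weakly in $L^2(\theta)$ to $\E_\theta[\phi(b_i)\mid u,Y,a_{E(i)}]$. This conditional expectation is therefore a function of $Y_i$. Hence $b_i$ is conditionally independent of $(u,Y,a_{E(i)})$ given $Y_i$. Conditioning further on $a_{D(i)\setminus\{i\}}$ yields \eqref{eq:ci}.

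{\it Step 3: Sampling the sources.} Let $\bar u$ and $z_j^p$, for $j\in[m]$ and $p\in\Z$, be independent with laws $\lambda_0$ and $\lambda_j$. For $\alpha\in\Z^m$, put $z^\alpha=(z_j^{\alpha_j})_j$. The random elements
\[
\Big(\bar u,\ (z^\alpha)_\alpha,\ (\theta^n(z^\alpha))_\alpha,\ \big(Y_i^n(z^\alpha_{S_i},L_i^n\bar u)\big)_{i,\alpha}\Big)
\]
are tight. Let $\nu$ be the given limit point. Along a further subsequence, they converge in law to some $(\bar u,(z^\alpha),(\theta_\alpha),(\bar Y_{i,\alpha}))$. Let $\theta_{i,\alpha}$ be the marginal of $\theta_\alpha$ on $(Y_i,b_i)$, and let $\mathcal G$ be the $\sigma$-algebra generated by all the $z^\alpha$ and $\theta_\alpha$. The following properties pass to the limit.
\begin{enumerate}
\item[(P1)] The array is separately exchangeable, jointly with $\bar u$. The entries $\bar Y_{i,\alpha}$ and $\theta_{i,\alpha}$ depend only on $\alpha_{S_i}$.
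\item[(P2)] Given $\mathcal G$, the law of $(\bar u,(\bar Y_{i,\one})_i)$ is the marginal of $\theta_\one$ on $(u,Y)$.
\item[(P3)] If, given $\mathcal G$, we draw $(u,Y,a)$ from $\theta_\one$, then $(z^\one,u,a)$ has law $\nu$.
\end{enumerate}
For (P2) and (P3), note that the integral of a bounded continuous function is continuous in the measure, so both are identities between expectations of bounded continuous functions.

By the Skorokhod representation theorem, for almost every realization of $(\theta_\alpha)$ there are points $z_j^{n,p}\in\ALP Z_j$ such that
\begin{equation}\label{eq:skor}
\theta^n(z^{n,\alpha})\to\theta_\alpha\qquad\text{for all }\alpha .
\end{equation}
In particular, $\theta_\one$ satisfies \eqref{eq:ci} almost surely.

{\it Step 4: Removing the oscillation.} Let $\ALP K_i=\prod_r\Pol_0(d_i,G_{ir})$. Let $C^R(\theta)$ be the set of $\pi\in\prod_i\ALP K_i$ such that, under $\theta$,
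\[
\big(\pi_{ir}(L_iu)^{-1}Y_{ir}\big)_{i\in[N],\,r\le R}\quad\text{is independent of }u .
\]
This is a closed condition on $(\theta,\pi)$. We check the hypotheses of Lemma \ref{lem:select}.

By \eqref{eq:skor} and Lemma \ref{lem:straight}, the set $C^R(\theta_\alpha)$ is a flat whose direction is determined by a rational subgroup $H$. There are countably many such subgroups. For each of them, the laws described in Part 1 of that lemma form a $\sigma$-compact set, so $H$ is a Borel function of $\theta_\alpha$. This gives (a).

A finite set of constraints involves finitely many triples $(i,r,\beta)$. Apply Lemma \ref{lem:straight} to all the corresponding maps $g_{ir}^n(z^{n,\beta},\cdot)$ at once, along a subsequence on which their joint law with $u$ converges. The resulting family satisfies each of the constraints. This gives (b).

Let $\pi_1,\dots,\pi_N$ be as in Lemma \ref{lem:select}. They are $\mathcal G$-measurable, and under $\theta_\one$ the tuple $(\pi_i(L_iu)^{-1}Y_i)_i$ is independent of $u$. Define
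\[
\omega_i=\pi_i(L_i\bar u)^{-1}\bar Y_{i,\one},\qquad W_i=(\pi_i,\omega_i,\theta_{i,\one}).
\]
Draw a new $u$ from $\lambda_0$, independently of everything else, and put $Y_i=\pi_i(L_iu)\,\omega_i$. By (P2), the conditional law of $(u,Y)$ given $\mathcal G$ is the marginal of $\theta_\one$.

{\it Step 5: Assembling the strategies.} For $i=1,\dots,N$ in turn, draw $a_i$ from $\theta_{i,\one}(da_i\mid Y_i,a_{D(i)\setminus\{i\}})$. We use a version of this conditional law that is jointly Borel in the measure and the conditioning variables, and a new uniform variable $\zeta_i$. By \eqref{eq:ci}, the conditional law of $(u,Y,a)$ given $\mathcal G$ is $\theta_\one$. By (P3), the triple $(z^\one,u,a)$ has law $\nu$.

If $j\in D(i)$, then $D(j)\subset D(i)$ and $L_ju$ is a function of $L_iu$. By induction, $a_i$ is a Borel function of $L_iu$, $\zeta$ and $(W_j)_{j\in D(i)}$.

For $\alpha\in\Na^m$, define $W_{i,\alpha}$ by the rule that defines $W_i$, with the index $1$ in coordinate $j$ replaced by $\alpha_j$. By (P1), the array $(z^\alpha,(W_{i,\alpha})_i)$ satisfies the hypotheses of Lemma \ref{lem:ah}. We may therefore take $W_j=F_j(z_{S_j},\xi)$, with $\xi$ independent of $(z,u,\zeta)$, without changing the law of $(z,u,a)$. Since $S_j\subset S_i$ for $j\in D(i)$, the action $a_i$ is now a Borel function of $(z_{S_i},L_iu,\xi,\zeta)$. Thus $\nu$ is a mixture for $(S,L)$.
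\end{proof}

\subsection{Revisiting Example \ref{exm:jump}}\label{subsec:revisit}

We use a classical functional equation to show that ordinary convergence is not enough in Theorem \ref{thm:main}.

\begin{lemma}\label{lem:pexider}
Let $d\ge2$, and let $f_0,\dots,f_d:\R\to\T$ be Borel maps with $f_0(u_1+\dots+u_d)=\sum_{j\ge1}f_j(u_j)$ almost everywhere. Then there is $\xi\in\R$ such that each $f_j(y)-\xi y$ is almost everywhere constant.
\end{lemma}
\begin{proof}
Fix $w\in\R$ and $j\ge1$. For almost every $(y,y')$, we have $f_j(y+w)-f_j(y)=f_0(y'+w)-f_0(y')$. Both sides therefore equal a constant $\chi(w)$, which does not depend on $j$. The map $\chi$ is a measurable homomorphism, so $\chi(w)=\xi w$ for some $\xi$. Then $f_j(y)-\xi y$ is invariant almost everywhere under each translation.
\end{proof}

Suppose that a profile has zero cost at $t=2$ in Example \ref{exm:jump}. By the lemma, $a_1=\xi u_1$ and $a_2=\xi u_2$ up to constants. Hence $a_4=\xi u_1+(2\xi+1)u_2$ up to a constant, and this is not a function of $u_1+2u_2$. So no profile has zero cost. The limiting measure in the example does have zero cost, and it is therefore not a mixture.

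\section{Existence and Continuity of Optimal Solutions}\label{sec:max}

A team gains nothing from common randomness, so Theorem \ref{thm:main} yields a maximum theorem.

\begin{theorem}\label{thm:max}
Let $(S,L)$ be admissible, let $\mu\ll\lambda$, and let the action spaces be compact metric spaces.
\begin{enumerate}
\item If $c:\ALP X\times\ALP A\to[0,\infty]$ is Borel and lower semicontinuous in $a$, then an optimal profile exists.
\item Let $c$ be bounded, Borel and continuous in $a$, and let $L^n\to L$ arithmetically. Then $J^\star(L^n)\to J^\star(L)$. Moreover, every limit point of optimal strategic measures for $L^n$ is a mixture of profiles that are optimal for $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
For Part 1, we may assume that $J^\star(L)<\infty$. Apply Theorem \ref{thm:main} to a minimizing sequence, with $L^n=L$. By Lemma \ref{lem:young}, we obtain a mixture with cost at most $J^\star(L)$. Every profile $\gamma(\cdot,\xi)$ in it has cost at least $J^\star(L)$, so almost all of them are optimal.

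For Part 2, fix a profile $\gamma$. Under $\lambda$, the observation $(z_{S_i},L_i^nu)$ converges pointwise, and its law converges in total variation. By Lusin's theorem, $\gamma_i(z_{S_i},L_i^nu)\to\gamma_i(z_{S_i},L_iu)$ in $\lambda$-probability, and hence in $\mu$-probability. This gives $\limsup J^\star(L^n)\le J^\star(L)$.

Conversely, every limit point of optimal strategic measures for $L^n$ is a mixture for $(S,L)$, so its cost is at least $J^\star(L)$. By Lemma \ref{lem:young}, $\liminf J^\star(L^n)\ge J^\star(L)$. The cost of the limit point is then exactly $J^\star(L)$, and almost all of its profiles are optimal.
\end{proof}

In particular, if the entries of an admissible $L$ are algebraically independent over $\mathbb Q$, then the optimal costs in Part 2 are continuous at $L$ in the ordinary sense.

\begin{corollary}\label{cor:three}
Let the state have a density on a Euclidean space, and let every decision maker observe a linear function of it. Assume either that $N\le3$, or that the row spaces of any two observations are nested or intersect trivially. The latter holds if all observations are scalar. Then an optimal profile exists for all action spaces and costs as in Part 1 of Theorem \ref{thm:max}.
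\end{corollary}
\begin{proof}
In the second case, take $m=0$. For the first, recall that a vector space with three subspaces is a direct sum of one-dimensional systems and of planes with three distinct lines \citep[Chapter 6]{etingof}. Apply this to the row spaces. Take the coordinates from the one-dimensional summands as the sources, and the remaining coordinates as $u$. The three measurements of $u$ are then pairwise transversal.
\end{proof}

\begin{remark}
Part 1 of Theorem \ref{thm:max} and Corollary \ref{cor:three} also hold for Euclidean action spaces, if $c(x,a)\to\infty$ as $|a|\to\infty$ for each $x$. To see this, add a point at infinity to each action space and give it infinite cost.{\hfill$\Box$}
\end{remark}

The next example uses an irrational rotation, a familiar source of measurability obstructions, to show that the density assumption cannot be dropped.

\begin{example}
Let $v$ be a standard Gaussian scalar, and let the state be $(u_1,u_2)=(v,v^2)$. The pairwise transversal measurements $u_2$, $u_2-2u_1$ and $u_2-2\sqrt2u_1$ are equivalent to $|v|$, $|v-1|$ and $|v-\sqrt2|$. Let the actions be $\pm1$, put $\tau=\tanh v$ and $\tau'=\tanh(v-\sqrt2)$, and let
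\[
c=|\tau|-a_1a_2\tau+|\tau'|-a_2a_3\tau' .
\]
Write $a_2=f(v)$. Zero cost requires $f$ to be odd about $0$, even about $1$, and odd about $\sqrt2$, almost everywhere. Then $f$ has periods $4$ and $2\sqrt2$. So $f$ is constant, which is impossible.

Now take $f(v)=\operatorname{sgn}\sin(\pi(n+\frac12)v)$, with $a_1=f(|v|)$ and $a_3=f(\sqrt2+|v-\sqrt2|)$. The first two symmetries hold exactly. The probability that the third fails tends to zero along any sequence of $n$ with $\|\sqrt2(n+\frac12)\|_\T\to0$. Thus the infimum is zero and is not attained.{\hfill$\Box$}
\end{example}

\section{Relation to Other Topologies}\label{sec:relation}

In this section there are no sources, and $u$ is standard Gaussian.

\subsection{Relation to the Topology of Information}

For a coalition $I\subset[N]$, let $L_Iu=(L_iu)_{i\in I}$. The law of $(L_I^nu,u)$ converges to that of $(L_Iu,u)$ in the topology of information if the pair formed by $L_I^nu$ and the conditional law of $u$ given $L_I^nu$ converges in distribution to the corresponding pair for $L$ \citep{hellwig,bg}.

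\begin{lemma}
Let $L^n\to L$, and suppose that $L_I^n$ has the same rank as $L_I$ for large $n$. Then the law of $(L_I^nu,u)$ converges to that of $(L_Iu,u)$ in the topology of information.
\end{lemma}
\begin{proof}
The orthogonal projections $\Pi^n$ onto the row spaces of $L_I^n$ converge to the projection for $L_I$. The conditional law is Gaussian, with mean $\Pi^nu$ and covariance $\mathrm{Id}-\Pi^n$. The pair in question therefore converges for every $u$.
\end{proof}

By Lemma \ref{lem:tarski}, arithmetic convergence implies convergence in the topology of information for every coalition. In Example \ref{exm:jump}, all the ranks are constant near $t=2$, so every coalition converges there as well. Yet the optimal cost is zero for $t\ne2$, and it is positive at $t=2$ by Subsection \ref{subsec:revisit} and Theorem \ref{thm:max}.

\subsection{Relation to the Topology of Optimal Costs}

A change of state coordinates or a rescaling of a measurement can create or destroy polynomial relations without changing the problem. To obtain a converse to Theorem \ref{thm:max}, we remove this freedom. Let $d\ge2$ and $R\ge1$. Scalar measurements are in \emph{normal form} if they are
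\begin{equation}\label{eq:normal}
u_1,\ \dots,\ u_d,\qquad u_1+\dots+u_d,\qquad\ell_r^t(u)=u_1+\sum_{j=2}^dt_{rj}u_j\quad(r\in[R]).
\end{equation}
Any $d+1+R$ linear forms in general position can be brought to this form by the two operations just mentioned. The structure is admissible for every $t\in\R^{R(d-1)}$. We write $J^\star_c(t)$ for the optimal cost.

\begin{theorem}\label{thm:coarsest}
For the measurements \eqref{eq:normal} and the standard Gaussian prior, the arithmetic topology is the coarsest topology on $\R^{R(d-1)}$ in which $J_c^\star$ is continuous for all compact metric action spaces and all bounded continuous costs $c$.
\end{theorem}
\begin{proof}
The functions $J_c^\star$ are continuous in the arithmetic topology by Theorem \ref{thm:max}, since that topology has a countable base. It remains to show that its generating sets are open in the topology that these functions induce.

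{\it Step 1: Euclidean open sets.} Fix $t^0$ and $r$. Let the observer of $\ell_r^t$ choose $a\in[-1,1]$, at the cost $(a-\tanh\ell_r^{t^0}(u))^2$. The optimal cost vanishes at $t^0$. By the Gaussian maximal correlation inequality, it is at least a positive constant times $1-\rho^2$, where $\rho$ is the correlation of $\ell_r^t(u)$ and $\ell_r^{t^0}(u)$. Both forms have first coefficient $1$, so a small optimal cost forces the $r$th row of $t$ to be close to that of $t^0$. Intersecting over $r$, we obtain neighborhoods of $t^0$ inside any given Euclidean ball.

{\it Step 2: Zero sets.} Let $P=\sum_Mp_MM$ be an integer polynomial of degree $D\ge1$ in indeterminates $T_{rj}$, where $M$ runs over all monomials of degree at most $D$. We construct a cost with
\begin{equation}\label{eq:zeroset}
J_c^\star(t)>0\quad\Longleftrightarrow\quad P(t)=0 .
\end{equation}
Each decision maker chooses one element of $\T$ for each monomial. The observer of $u_j$ chooses $(a_{j,M})$, the observer of the sum chooses $(a_{0,M})$, and the observer of $\ell_r^t$ chooses $(b_{r,M})$. Let $c$ be the sum of the distances in $\T$ between the two sides of the equations
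\begin{align}
a_{0,M}&=a_{1,M}+\dots+a_{d,M}&&(\deg M\le D),\label{eq:c1}\\
b_{r,M}&=a_{1,M}+\textstyle\sum_{j\ge2}a_{j,T_{rj}M}&&(\deg M<D,\ r\in[R]),\label{eq:c2}\\
u_1&=\textstyle\sum_Mp_Ma_{1,M}.\label{eq:c3}
\end{align}
If $P(t)\ne0$, let the $M$th action of each decision maker be $M(t)/P(t)$ times her observation. All the equations hold, so $J_c^\star(t)=0$.

Conversely, suppose that $J_c^\star(t)=0$. By Theorem \ref{thm:max}, some profile satisfies the equations almost everywhere. By \eqref{eq:c1} and Lemma \ref{lem:pexider}, $a_{j,M}=\xi_Mu_j$ up to constants. By \eqref{eq:c2}, the linear form $\xi_Mu_1+\sum_{j\ge2}\xi_{T_{rj}M}u_j$ is a function of $\ell_r^t(u)$ modulo $1$. It takes integer values on the kernel of $\ell_r^t$, and so it vanishes there. Hence $\xi_{T_{rj}M}=t_{rj}\xi_M$. By induction, $\xi_M=M(t)\xi_1$, where $\xi_1$ belongs to the constant monomial. Now \eqref{eq:c3} gives $P(t)\xi_1=1$, so $P(t)\ne0$.

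This proves \eqref{eq:zeroset}, and the zero set of $P$ is open.
\end{proof}

\begin{corollary}
In the setting of Theorem \ref{thm:coarsest}, all the functions $J_c^\star$ are continuous at $t$ in the ordinary sense if and only if the numbers $t_{rj}$ are algebraically independent over $\mathbb Q$. For the measurements \eqref{eq:four}, this means that $t$ is transcendental. When the condition fails, a discontinuity already occurs with finite action spaces.
\end{corollary}
\begin{proof}
At an algebraically independent point, the two notions of convergence agree. If $P(t)=0$ for a nonzero $P$, then $t$ is a limit of points where $P\ne0$, and \eqref{eq:zeroset} gives a jump. Replacing each torus by a sufficiently fine finite subset changes the optimal cost by an arbitrarily small amount, uniformly in $t$.
\end{proof}

\subsection{Discussion}

We have not treated all linear information structures. Admissibility is used in Step 2 of Theorem \ref{thm:main}, where it lets us control a strategy by its ordinary Gowers norms. For general overlapping measurements, the same argument gives only norms along several dependent directions. A small example that is not covered has four decision makers, who observe $(u_1,u_2)$, $(u_2,u_3)$, $(u_1+u_2,u_3)$ and $(u_1,u_2+u_3)$.

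\medskip
{\bf Open Problem 1:} Does Theorem \ref{thm:main} hold for arbitrary linear measurements, without admissibility?{\hfill$\Box$}

\medskip
Our passage from mixtures to profiles also uses the fact that all decision makers have the same cost. It gives no result for Nash equilibria.

\medskip
{\bf Open Problem 2:} For Bayesian games with the measurements \eqref{eq:normal}, is every limit of equilibrium outcomes along an arithmetically convergent sequence also a limit of approximate correlated equilibrium outcomes of the limiting game?{\hfill$\Box$}

\section{Conclusion}\label{sec:conclusion}

For one decision maker, the topology of information gives a maximum theorem by preserving conditional independence. For a team with linearly dependent measurements, conditional independence can be lost even when the information is held fixed. We showed that, for admissible structures and absolutely continuous priors, this loss amounts to common randomness as long as the measurement matrices converge arithmetically. Existence and continuity of optimal solutions follow. For Gaussian teams with scalar measurements in normal form, no weaker topology gives continuity, and the optimal costs detect every integer polynomial relation among the coefficients.

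\appendix

\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}

{\it Step 1: A lattice of polynomial maps.} For a nilmanifold $G/\Gamma$, let
\[
\Lambda=\{P\in\Pol(k,G):P(\Z^k)\subset\Gamma\}.
\]
This subgroup is discrete, because $P$ is determined by its values at a fixed finite set of integer points. It contains $y\mapsto\exp(y^\beta X)$ for every $X\in\fg_{|\beta|}\cap\log\Gamma$. Its logarithms therefore span the Lie algebra of $\Pol(k,G)$, and $\Lambda$ is a lattice.

As in the lifting construction of \citet[Appendix C]{gtz}, let $\tilde G=\Pol(k,G)\rtimes\R^k$, with
\[
(P,v)(P',v')=(P\,P'(\cdot+v),\,v+v').
\]
This group is nilpotent. To see this, give the generators of translations weight $1$, and give $y^\beta X$ weight $2j-|\beta|$ when $X\in\fg_j$ and $j\ge\max(1,|\beta|)$. Weights are positive and bounded, and they add under brackets. The subgroup $\tilde\Gamma=\Lambda\rtimes\Z^k$ is a lattice.

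Fix a nonzero continuous $\chi:(0,1)^k\to[0,1]$ with compact support, and write $\{v\}$ for the vector of fractional parts. For $F\in C(G/\Gamma)$, the formula
\[
\tilde F\big((P,v)\tilde\Gamma\big)=\chi(\{v\})\,F\big(P(-\{v\})\Gamma\big)
\]
defines a continuous function on $\tilde G/\tilde\Gamma$. For $P\in\Pol(k,G)$ and $M\in\Na$, the map $\tilde g(y)=(\id,My)(P,0)$ belongs to $\Pol(k,\tilde G)$, and
\begin{equation}\label{eq:susp}
\tilde F(\tilde g(y)\tilde\Gamma)=\chi(\{My\})\,F\big(P(\lfloor My\rfloor)\Gamma\big).
\end{equation}

{\it Step 2: A continuous inverse theorem.} Fix a cube $B\subset\R^k$, $s\ge2$ and $\delta>0$. We claim that there are a nilmanifold $G'/\Gamma'$, a finite set $\mathcal F'\subset C(G'/\Gamma',[-1,1])$ and $\kappa>0$ with the following property. If $f$ is supported in $B$, $|f|\le2$ and $\|f\|_{U^s}\ge\delta$, then
\begin{equation}\label{eq:inv}
\int f(y)F(g(y)\Gamma')\,dy\ge\kappa\quad\text{for some }F\in\mathcal F',\ g\in\Pol_0(k,G').
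\end{equation}

It suffices to prove this with a compact set $\mathcal F'$ and $g\in\Pol(k,G')$. Indeed, write $g(0)=b\gamma$, with $b$ in a fixed compact set and $\gamma\in\Gamma'$. Replace $g$ by $b^{-1}g\gamma^{-1}$ and $F$ by $F(b\,\cdot)$, and then pass to a finite net. After rescaling, we may assume that $B=[0,1)^k$ and $|f|\le1$.

Let $f_M(y)=\varphi(\lfloor My\rfloor)$ be the average of $f$ over the grid cube of side $1/M$ that contains $y$. Then $f_M\to f$ in $L^1$, so $\|f_M\|_{U^s}\ge\delta/2$ for large $M$. In the integral defining $\|f_M\|_{U^s}^{2^s}$, fix the fractional parts of $My,Mw_1,\dots,Mw_s$. What remains is a sum of the form $\Sigma_s$, with a translate of $\varphi$ at each vertex. The Gowers--Cauchy--Schwarz inequality bounds this sum by $\Sigma_s(\varphi)$. Hence
\[
\Sigma_s(\varphi)\ge(\delta/2)^{2^s}M^{k(s+1)} .
\]

The affine map $\ell(p)=1+\sum_j(2M)^{j-1}p_j$ embeds $\{0,\dots,M-1\}^k$ in $[K]$, where $K=(2M)^k$. It preserves and reflects the relations $p+p'=p''+p'''$. Transporting $\varphi$ by $\ell$ therefore does not change $\Sigma_s$. By Theorem \ref{thm:gtz},
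\[
\sum_p\varphi(p)F(P(p)\Gamma)\ge\kappa'M^k,\qquad P(y)=a^{\ell(y)}b,
\]
where $\kappa'$, the nilmanifold, and a compact set containing $F$ depend only on $k,s,\delta$. By \eqref{eq:susp},
\[
\int f_M(y)\tilde F(\tilde g(y)\tilde\Gamma)\,dy\ge\kappa'\int\chi .
\]
Taking $M$ large enough to replace $f_M$ by $f$ proves the claim.

{\it Step 3: Iteration.} Let $B=[-l,l]^k$ and $\delta=1/l$. By taking products, we may use the same $G'/\Gamma'$, $\mathcal F'$ and $\kappa$ for all $2\le s\le l$. Start with $f_0=0$. If $\|(f-f_j)1_B\|_{U^s}\ge1/l$ for one of these $s$, apply \eqref{eq:inv} to $(f-f_j)1_B$. Let $f_{j+1}$ be the truncation to $[-1,1]$ of $f_j+\kappa|B|^{-1}F(g(\cdot)\Gamma')$. Then
\[
\|f-f_{j+1}\|_{L^2(B)}^2\le\|f-f_j\|_{L^2(B)}^2-\kappa^2/|B| .
\]
The process stops after at most $|B|^2/\kappa^2$ steps. The final function has the required form on a fixed power of $G'/\Gamma'$, with $F$ taken from a finite set.

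The inequalities in the lemma are strict, and the norms are continuous in $g$. We may thus take the first suitable $g$ in a fixed dense sequence. By Fubini's theorem, this choice is Borel in a parameter.

\section{Proof of Lemma \ref{lem:gvn}}\label{app:gvn}

{\it Step 1: The case $F=1$.} By adding a constant factor, we may assume that $r\ge1$. For large $n$, there are uniformly bounded linear maps $R_j^n:\R^k\to\R^d$ with $T^nR_j^n=\mathrm{Id}$ and $T_j^nR_j^n=0$. Let $v_1,\dots,v_r$ be independent and uniform on $[0,\rho]^k$. Substitute $u+\sum_jR_j^nv_j$ for $u$ and average over $v$. If $\rho$ is small, we may keep $\psi(u)$ unshifted, with an error of at most $\delta/2$.

The factor $f_j$ now does not depend on $v_j$. For fixed $u$, we apply the Cauchy--Schwarz inequality $r$ times. The average over $v$ is at most $\Phi(T^nu)^{1/2^r}$ in absolute value, where
\[
\Phi(y)=\E\prod_{e\in\{0,1\}^r}f\big(y+v_1^{(e_1)}+\dots+v_r^{(e_r)}\big)\ge0
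\]
and $v^{(0)},v^{(1)}$ are independent copies of $v$. The image of $|\psi|\,du$ under $T^n$ has a uniformly bounded density. By H\"older's inequality, the integral is at most $\delta/2+C(\int\Phi)^{1/2^r}$ in absolute value. If $\varrho$ is the density of $v^{(1)}-v^{(0)}$, then
\[
\int\Phi=\int\varrho(w)\int\prod_ef(y+e_1w_1+\dots+e_rw_r)\,dy\,dw\le\|\varrho\|_{L^2}\,\|f\|_{U^{r+1}}^{2^r}.
\]
This proves the case $F=1$, with $s=r+1$.

{\it Step 2: Extrapolation of polynomial orbits.} Choose $K\ge1$ with $G_K=\{\id\}$. Let $q\in\Pol(1,G)$ satisfy $q(1),\dots,q(K)\in\Gamma$. Then $\partial^Kq=\id$, and $\partial^jq(1)\in\Gamma$ for $j<K$. By downward induction on $j$, every $\partial^jq$ maps $\Z$ into $\Gamma$. In particular, $q(0)\in\Gamma$.

It follows that, on $\Pol(1,G)/\Lambda$, the point $P(0)\Gamma$ is determined by $P(1)\Gamma,\dots,P(K)\Gamma$. This space is compact by \ref{app:reg}, so the dependence is continuous. By the Tietze theorem, there is a continuous $\Psi$ on $(G/\Gamma)^K$ with
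\[
F(g(u)\Gamma)=\Psi\big(g(u+w)\Gamma,\dots,g(u+Kw)\Gamma\big)
\]
for all $g\in\Pol(d,G)$ and $u,w\in\R^d$.

{\it Step 3: The general case.} Insert this identity, and integrate over $w$ against a continuous, compactly supported probability density. Approximate $\Psi$ uniformly by a finite sum of products of functions of one coordinate. Up to an error of $\delta/2$, we are left with finitely many integrals over $(u,w)\in\R^{2d}$ of the type treated in Step 1. They involve the additional linear maps $u+jw$, $j\in[K]$. Each map $(u,w)\mapsto(Tu,u+jw)$ is onto, so Step 1 applies to all of them with the same $s$.

\section{Proof of Lemma \ref{lem:straight}}\label{app:straight}

Let $\Pol_0=\Pol_0(d,G)$ and $g_n(u)=(g_p^n(T_p^nu))_p$. For a tuple $T$ of linear maps, let $\mathcal S_T\subset\Pol_0$ be the connected subgroup of maps $u\mapsto(\pi_p(T_pu))_p$. Thus $g_n\in\mathcal S_{T^n}$.

{\it Step 1: Factorization and equidistribution.} Choose a rational subgroup $H$ of least dimension such that, along some subsequence,
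\[
g_n=\varepsilon_nh_n,
\]
where $\varepsilon_n$ is bounded in $\Pol_0$ and $h_n\in\Pol_0$ takes values in $H$. The group $G$ itself has this property, so such an $H$ exists. We may assume that $\varepsilon_n\to\varepsilon$.

For every character $\eta$ of $H$, the norm of the polynomial $\eta\circ h_n$ tends to infinity. Suppose instead that it is bounded along a subsequence, and identify $\eta$ with its differential. Let $j$ be the largest index with $\eta(\fh\cap\fg_j)\ne0$, and choose $X\in\fh\cap\fg_j$ with $\eta(X)=1$. The degree of $\eta\circ h_n$ is at most $j$, so $\varepsilon_n'=\exp((\eta\circ h_n)X)$ is a bounded sequence in $\Pol_0$. The map $(\varepsilon_n')^{-1}h_n$ takes values in $\ker\eta$, which contradicts the choice of $H$.

Pass to a diagonal subsequence along which $\eta\circ h_n/\|\eta\circ h_n\|\to P_\eta$ for every $\eta$. Each $P_\eta$ is nonzero and vanishes at $0$. Choose a direction $v$ in which none of them is constant. For almost every $u$, the derivative of every $\eta\circ h_n$ at $u$ in direction $v$ then tends to infinity in absolute value. For such $u$, every $\rho>0$ and every $F\in C(G/\Gamma)$, we claim that
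\begin{equation}\label{eq:line}
\int_0^1F(h_n(u+\tau\rho v)\Gamma)\,d\tau\to\int F\,d\sigma_H .
\end{equation}
If the two sides differ by more than $\delta$ for some $n$, apply Theorem \ref{thm:gt} to $p\mapsto h_n(u+p\rho v/K)$ and let $K\to\infty$. One of finitely many characters then has derivative at most $C/\rho$ at $u$, in absolute value. This can happen for only finitely many $n$, which proves \eqref{eq:line}.

Multiply \eqref{eq:line} by $\psi\in C_c(\R^d)$, integrate over $u$, and let $\rho\to0$. This shows that the law of $(u,h_n(u)\Gamma)$ converges to $\lambda_0\otimes\sigma_H$. Hence the conditional law of $Y$ given $u$ is $\varepsilon(u)\sigma_H$.

{\it Step 2: A closed product.} If $\mathcal S$ and $\mathcal H$ are connected subgroups of a nilpotent group $\mathcal N$, then $\mathcal S\mathcal H$ is closed. This is a form of the Chevalley--Rosenlicht theorem on unipotent orbits \citep{cg}, and it has a short proof by induction on $\dim\mathcal N$.

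We may assume that $\mathcal H\ne\mathcal N$. A proper subalgebra of a nilpotent Lie algebra lies in an ideal of codimension one. So $\mathcal H\subset\mathcal N'=\ker\chi$ for a nonzero homomorphism $\chi:\mathcal N\to\R$. By induction, $(\mathcal S\cap\mathcal N')\mathcal H$ is closed. If $\mathcal S\subset\mathcal N'$, we are done. Otherwise, choose $X$ in the Lie algebra of $\mathcal S$ with $\chi(\exp X)=1$. Then $\mathcal S\mathcal H$ is the image of $\R\times(\mathcal S\cap\mathcal N')\mathcal H$ under the homeomorphism $(\tau,y)\mapsto\exp(\tau X)y$ from $\R\times\mathcal N'$ to $\mathcal N$.

{\it Step 3: Transfer to the limiting matrices.} Let $\mathcal H\subset\Pol_0$ be the connected subgroup of maps with values in $H$. Then $\varepsilon_n=g_nh_n^{-1}\in\mathcal S_{T^n}\mathcal H$. We claim that $\varepsilon\in\mathcal S_T\mathcal H$.

Use as coordinates the coefficients of the logarithms, in rational bases of the Lie algebras. The group laws are then polynomial with rational coefficients, and $\mathcal H$ is a rational linear subspace. If the claim fails, Step 2 gives an open ball $O$ containing $\varepsilon$, with rational center and radius, such that
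\[
O\cap\mathcal S_T\mathcal H=\emptyset .
\]
This is a first-order statement about the entries of $T$, with rational constants. By Lemma \ref{lem:tarski}, it holds for $T^n$ when $n$ is large. This contradicts $\varepsilon_n\to\varepsilon$.

Thus $\varepsilon(u)=\pi[u]h(u)$ with $h(u)\in H$, and $\varepsilon(u)\sigma_H=\pi[u]\sigma_H$. This proves Part 1.

{\it Step 4: The set of solutions.} The conditional law $\pi[u]\sigma_H$ is continuous in $u$ and equals $\sigma_H$ at $u=0$. So the law of $(u,Y)$ determines $\sigma_H$, and with it the set $H\Gamma$. This set is a countable union of cosets of $H$, so $H$ is its path component through the identity.

The variable $\pi'[u]^{-1}Y$ is independent of $u$ exactly when $\pi'[u]^{-1}\pi[u]\sigma_H$ does not depend on $u$. By continuity, this means that $q=\pi^{-1}\pi'$ satisfies $q[u]\sigma_H=\sigma_H$ for all $u$. In that case $q[u]\in H\Gamma$ and $q[0]=\id$, so $q[u]\in H$. The converse is immediate. Finally, $Q_H$ is the exponential of a subalgebra, so it is connected. This proves Part 2.

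\section{Proof of Lemma \ref{lem:select}}\label{app:select}

{\it Step 1: Compactness of flats.} We first show that countably many flats have a common point if every finite subfamily does. A nonempty finite intersection of flats is a flat, so we may assume that they form a decreasing sequence $C_n$. For each $l$, the projections of $C_n$ to the first $l$ factors are decreasing cosets of connected subgroups. By dimension, they are eventually equal to a nonempty set $E_l$. The set $E_{l+1}$ projects onto $E_l$. Hence there is a point whose first $l$ coordinates lie in $E_l$ for every $l$, and it belongs to every $C_n$.

In particular, the whole system \eqref{eq:system} has a solution almost surely.

{\it Step 2: Twins.} Fix $j\in[m]$, $R_0\in\Na$, and a finite set of values for the indices other than $\alpha_j$. To each $p\in\Z$, attach the list of the directions $Q^R(\theta_\alpha)$, where $R\le R_0$, $\alpha_j=p$, and the other indices lie in that finite set. These lists form an exchangeable sequence with countably many values. By de Finetti's theorem, the list at $p=1$ almost surely also occurs at some $p\le0$. We call such a $p$ a \emph{twin}. Almost surely, twins exist for all the countably many choices just made. We fix a realization with this property for which (a) and (b) hold.

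{\it Step 3: Extension of solutions.} A \emph{$T$-solution} assigns values to the unknowns that occur in the constraints with $\alpha\in\Omega(T)$, and satisfies those constraints. A \emph{homogeneous} $T$-solution is defined in the same way, with $C^R$ replaced by $Q^R$. The homogeneous $T$-solutions form a group, and the $T$-solutions form a left coset of it. The unknowns common to $T'$ and $T''$ are those of $T'\cap T''$.

Suppose that for each $j\in T$ we have a $(T\setminus\{j\})$-solution $\pi^{(j)}$, and that these agree on common unknowns. We claim that they extend to a $T$-solution. The argument follows Moore's proof that simplicial groups satisfy the extension condition \citep[Theorem 17.1]{may}.

Start with any $T$-solution $\pi$. Suppose that it already agrees with $\pi^{(j')}$ for all $j'$ in a set $U\subset T$, and let $j\in T\setminus U$. On the unknowns of $T\setminus\{j\}$, put $q=\pi^{-1}\pi^{(j)}$. This is a homogeneous solution, and it equals the identity on the unknowns of $T\setminus\{j,j'\}$ for each $j'\in U$. It suffices to extend $q$ to a homogeneous $T$-solution $\tilde q$ that equals the identity on the unknowns of $T\setminus\{j'\}$ for each $j'\in U$. Then $\pi\tilde q$ agrees with the given solutions for all indices in $U\cup\{j\}$, and we can continue.

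Each requirement on $\tilde q$ is a countable intersection of flats. By Step 1, it is enough to meet the prescribed values together with finitely many of the constraints. Choose a twin $p$ in coordinate $j$ for these constraints. Let $\mathsf r$ replace the index $1$ by $p$ in coordinate $j$, and leave all other indices unchanged. Put
\[
\tilde q_{i,\beta}=q_{i,\mathsf r\beta}.
\]
For each of the chosen constraints, $\mathsf r\alpha\in\Omega(T\setminus\{j\})$ and $Q^R(\theta_{\mathsf r\alpha})=Q^R(\theta_\alpha)$, so $\tilde q$ satisfies it. Clearly $\tilde q$ extends $q$. Since $\mathsf r$ maps $\Omega(T\setminus\{j'\})$ into $\Omega(T\setminus\{j,j'\})$, it also equals the identity where required. This proves the claim.

{\it Step 4: Measurable choice.} By induction on $|T|$, we choose a $T$-solution that is a Borel function of $(\theta_\alpha)_{\alpha\in\Omega(T)}$ and extends the solutions chosen for all proper subsets of $T$. The set of pairs consisting of such data and such a solution is Borel. Almost every section is nonempty, by Step 1 if $T=\emptyset$ and by Step 3 otherwise. The Jankov--von Neumann selection theorem gives a measurable choice, which is Borel after a change on a null set.

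Let $\pi_i$ be the value of the unknown $\pi_{i,\one_{S_i}}$ in the chosen $S_i$-solution. The chosen $[m]$-solution extends all of these and satisfies the constraints at $\alpha=\one$. This completes the proof.

\end{document}
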